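# SECOND ORDER LOG-EXPONENTIAL REGULARIZATION CAN TURN A TRIVIAL PROGRAM WITH COMPLEMENTARITY CONSTRAINTS INTO A PLS-COMPLETE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The method of Xu, Pang, Lv and Xue for mathematical programs with complementarity constraints (MPCC) computes approximate second order stationary points of log-exponential regularized problems, with smoothing parameter $t$ and tolerance $\varepsilon$. We study the cost of this step when a quadratic form with Hessian $Q\succeq I$ is minimized over $m$ complementary pairs of variables. The origin is then the only weakly stationary point of the MPCC. Nevertheless, for data given in binary and $t,\varepsilon\in(0,1]$, the step is PLS-complete in two cases. In the first, $\|Q\|\le 1+m^{-\nu}$ for a fixed $\nu\in(0,1/2)$ and $\varepsilon/t$ is unrestricted. In the second, $\varepsilon/t$ is a fixed rational number below $\ln 2$ and $\|Q\|$ is unrestricted. The constants $1/2$ and $\ln 2$ are sharp: the step takes polynomial time if $\|Q\|\le 1+1/(3\sqrt m)$, if $\varepsilon/t\ge\ln 2$, or if both $\|Q\|$ and $t/\varepsilon$ are polynomially bounded. The hard instances have explicit exact KKT points, so the difficulty is due to the second order condition.

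**Key words:** *mathematical programs with complementarity constraints, log-exponential regularization, second order stationary points, PLS-completeness*

**Mathematics Subject Classification:** *90C33, 90C60, 90C30, 68Q17*

## 1 Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$\min_{z=(a,b)\in\mathbb R^m\times\mathbb R^m}\ f(z)=\tfrac12z^TQz\quad\text{s.t.}\quad \min\{a,b\}=0, \tag{1.1}$$

where $Q$ is symmetric and $Q\succeq I$. Its solution is $z=0$, it has no other weakly stationary point, and MPCC-LICQ holds at every feasible point. Hence any difficulty that a method meets on (1.1) is created by the method.

Regularization methods replace an MPCC by nonlinear programs $NLP(t)$ and let $t\searrow0$. Scholtes [12] showed that second order conditions on the regularized problems improve the stationarity of the limit. The log-exponential regularization was analyzed by Yin & Zhang [14] and Li et al. [8]. Kanzow & Schwartz [4] showed that several regularizations lose their convergence properties when the subproblems are solved inexactly. Xu et al. [13] then proved that, under MPCC-LICQ, limits of approximate second order stationary points of the log-exponential problems are M-stationary. Their theorem allows arbitrary sequences $t_k,\varepsilon_k\searrow0$. They also gave a stabilized SQP method, which keeps $\varepsilon_k/t_k$ constant, and proved under boundedness assumptions that its inner loop is finite.

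The cost of computing stationary points is usually described by the class PLS of polynomial local search problems [3]. No polynomial time algorithm is known or expected for a PLS-hard problem. Finding approximate first order points of a general unconstrained smooth function is PLS-complete [2], and so is finding approximate second order points [6]. For quadratic programs over a box, finding a KKT point is complete for the subclass CLS [1]. The closest complexity result is due to Kontogiannis et al. [5, Proposition B.1]. They reduce local max-cut to finding an approximate second order point of a nonconvex quadratic over a polytope. In all of these results the problem is already hard as posed. On the MPCC side, Lämmel & Shikhman [7] showed that the Scholtes regularization can split one stationary point into many KKT points. We know of no earlier result in which the regularization of an MPCC creates computational hardness.

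We show that the log-exponential regularization does so, and we locate the thresholds. For rational data given in binary and $t,\varepsilon\in(0,1]$, the complexity of computing an approximate second order stationary point of the regularization of (1.1) is as follows.

| Bound on $\lVert Q\rVert$ | Ratio $\varepsilon/t$ | Complexity |
|---|---|---|
| $1+1/(3\sqrt m)$ | arbitrary | polynomial |
| $1+m^{-\nu}$, fixed $\nu\in(0,1/2)$ | arbitrary | PLS-complete |
| none | at least $\ln2$ | polynomial |
| none | fixed rational in $(0,\ln 2)$ | PLS-complete |
| polynomial | at least inverse polynomial | polynomial |

In the hard instances, $z=(t\ln2)e$ is an exact KKT point of $NLP(t)$. Two limits on the results of [13] follow, unless all of PLS is solvable in polynomial time. First, for any fixed bound $\kappa>1$ on $\|Q\|$, a geometric schedule with $\varepsilon_k$ proportional to $t_k^p$ can be carried out in polynomial time if and only if $p\le1$. Second, when $\|Q\|$ is unrestricted, the finite termination theorem [13, Theorem 4.2] cannot be improved to a polynomial time bound for any fixed choice of the parameters.

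Section 2 rewrites the stationarity conditions in scaled variables. Section 3 proves the lower bounds, and section 4 the upper bounds. Section 5 applies them to the method of [13], and section 6 concludes.

We use the following notation. The vector of ones is $e$, and $e_i$ is the $i$-th unit vector. The Euclidean and spectral norms are written $\|\cdot\|$. Scalar functions act on vectors componentwise. The symbol $O(\cdot)$ refers to the maximum norm for vectors and to the spectral norm for matrices. Its constants are absolute unless stated otherwise. We call $y$ an *$\eta$-second order point* of a smooth function $P$ if $\|\nabla P(y)\|_\infty\le\eta$ and $\nabla^2P(y)\succeq-\eta I$.

## 2 The Inexact Log-exponential Regularization

A feasible point $z$ of (1.1) is weakly stationary [11] if $Qz=(u,v)$ with $u_ia_i=v_ib_i=0$ for all $i$. This gives $z^TQz=0$, so $z=0$. The origin is strongly stationary with zero multipliers. MPCC-LICQ holds because the constraint gradients are distinct unit vectors.

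The regularized problem $NLP(t)$ is

$$\min_z\ f(z)\quad\text{s.t.}\quad \phi_i(z;t):=-t\ln\big(\exp(-a_i/t)+\exp(-b_i/t)\big)=0,\quad i=1,\dots,m. \tag{2.1}$$

We write $\Phi=(\phi_1,\dots,\phi_m)^T$ and $L(z,\delta)=f(z)-\delta^T\Phi(z;t)$.

**Definition 2.1** ([13, Definition 2.4 and (2.11)])**.** A point $z$ is an *approximate second order stationary point* of $NLP(t)$ with tolerance $\varepsilon$ if there is $\delta\in\mathbb R^m$ such that

$$\|\Phi(z;t)\|_\infty\le\varepsilon,\qquad \|\nabla_zL(z,\delta)\|_\infty\le\varepsilon, \tag{2.2}$$

$$d^T\nabla_z^2L(z,\delta)d\ge-\varepsilon\|d\|^2\quad\text{whenever }\nabla\Phi(z;t)^Td=0. \tag{2.3}$$

**Definition 2.2.** The *subproblem* is the following search problem. Given a rational $Q\succeq I$ and rationals $t,\varepsilon\in(0,1]$ in binary, find a rational pair $(z,\delta)$ satisfying (2.2)–(2.3).

We introduce the scaled variables

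$$s=\frac{a+b}{2t},\qquad x=\frac{a-b}{2t},\qquad \lambda=\frac{\delta}{2t},$$

and set $\ell(x)=\ln(2\cosh x)$, $T_i=\tanh x_i$ and $T=\operatorname{diag}(T_i)$. Further, let

$$\widehat Q=\frac12\begin{pmatrix}I&I\\I&-I\end{pmatrix}Q\begin{pmatrix}I&I\\I&-I\end{pmatrix},\qquad \begin{pmatrix}g^s\\g^x\end{pmatrix}=\widehat Q\begin{pmatrix}s\\x\end{pmatrix},\qquad J=\begin{pmatrix}T\\I\end{pmatrix}.$$

The matrices $Q$ and $\widehat Q$ have the same eigenvalues.

**Lemma 2.3.** *The three conditions in (2.2)–(2.3) are equivalent, respectively, to*

$$\|s-\ell(x)\|_\infty\le\varepsilon/t,\qquad \max_i\big(|g_i^s-\lambda_i|+|g_i^x+T_i\lambda_i|\big)\le\varepsilon/t, \tag{2.4}$$

$$H:=J^T\widehat QJ+\operatorname{diag}(\lambda)(I-T^2)\succeq-\varepsilon(I+T^2). \tag{2.5}$$

*Proof.* We have $\phi_i=t(s_i-\ell(x_i))$. Its derivatives in $a_i$ and $b_i$ are $(1-T_i)/2$ and $(1+T_i)/2$. Since $\nabla f=t(g^s+g^x,g^s-g^x)$, the two entries of $\nabla_zL$ for the pair $i$ are

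$$t\big[(g^s_i-\lambda_i)\pm(g^x_i+T_i\lambda_i)\big].$$

This gives (2.4). The directions in (2.3) are $d=(Th+h,Th-h)$ with $h\in\mathbb R^m$. For them,

$$\|d\|^2=2h^T(I+T^2)h,\qquad d^TQd=2h^TJ^T\widehat QJh,\qquad d^T\nabla^2\phi_id=-(1-T_i^2)h_i^2/t.$$

This gives (2.5). □

On the feasible set of $NLP(t)$ we have $f=2t^2F(x)$, where

$$F(x)=\frac12\begin{pmatrix}\ell(x)\\x\end{pmatrix}^T\widehat Q\begin{pmatrix}\ell(x)\\x\end{pmatrix}.$$

With $g^s,g^x$ evaluated at $s=\ell(x)$,

$$\nabla F=g^x+Tg^s,\qquad \nabla^2F=J^T\widehat QJ+\operatorname{diag}(g^s)(I-T^2). \tag{2.6}$$

All our hard instances satisfy $f(a,b)=f(b,a)$, that is, $\widehat Q=\operatorname{diag}(B,A)$. For such instances, $x=0$, $s=(\ln2)e$ and $\lambda=Bs$ satisfy (2.4) with $\varepsilon=0$. Thus $z=(t\ln2)e$ is an exact KKT point for every $t$. If $t\le1$, then (2.4)–(2.5) imply the following system for every $R\ge\varepsilon/t$:

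$$\begin{gathered}\|s-\ell(x)\|_\infty\le R,\qquad\|Bs-\lambda\|_\infty\le R,\qquad\|Ax+T\lambda\|_\infty\le R,\\ H=A+TBT+\operatorname{diag}(\lambda)(I-T^2)\succeq-2RI.\end{gathered} \tag{2.7}$$

## 3 Hardness Results

An instance of *local max-cut* is a symmetric $N\times N$ matrix $W$ of nonnegative integers with zero diagonal, given in binary. One must find a locally maximal cut, that is, $\sigma\in\{-1,1\}^N$ with

$$\sigma_i\sum_jW_{ij}\sigma_j\le0,\qquad i=1,\dots,N. \tag{3.1}$$

Schäffer & Yannakakis [10] proved that this problem is PLS-complete. Put $n=3N$. For a vector $y$ with at least $n$ entries, define

$$\sigma_i(y)=\operatorname{sign}(y_{3i-2}-y_{3i-1}),\qquad i=1,\dots,N,$$

with $\operatorname{sign}0=1$. Note that $\sigma(x)=\sigma(a-b)$.

We first encode cuts in a separable quartic plus a quadratic form. As in [5, Proposition B.1], the second order condition forces a continuous relaxation of the cut to be nearly integral. We have no constraints available, so each interval $[-1,1]$ is realized as the projection of a circle.

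**Lemma 3.1.** *From $W$ one can compute in polynomial time a rational symmetric $n\times n$ matrix $M$ and a rational $\eta\in(0,1)$ with the following property. If $y$ is an $\eta$-second order point of*

$$P(y)=\tfrac14\sum_{j=1}^ny_j^4+\tfrac12y^TMy,$$

*then $\sigma(y)$ is a locally maximal cut.*

*Proof.* Let $\overline W=N+\sum_{i,j}W_{ij}$, $\gamma=c\overline W^{-3}$ and $\eta=\gamma^2$, where $c\in(0,1/4]$ is a small absolute rational constant. Split $y$ into blocks $y^i\in\mathbb R^3$ and write

$$y^i=u_ie+v^i,\qquad e^Tv^i=0,\qquad \xi_i=(y^i_1-y^i_2)/2.$$

Define $M$ by

$$\tfrac12y^TMy=\sum_i\Big(\frac{u_i^2}{2\gamma^2}-\frac{\|v^i\|^2}2\Big)+\gamma E(\xi),\qquad E(\xi)=\tfrac12\xi^TW\xi-\tfrac14\|\xi\|^2.$$

Write $E_i=\partial E/\partial\xi_i=(W\xi)_i-\xi_i/2$. Three numbers $v_k$ with sum zero satisfy $\sum_kv_k^4=\frac12\|v\|^4$. Hence

$$\tfrac14\sum_k(y^i_k)^4=\tfrac18\|v^i\|^4+u_i\sum_k(v_k^i)^3+\tfrac32u_i^2\|v^i\|^2+\tfrac34u_i^4. \tag{3.2}$$

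Let $y$ be an $\eta$-second order point, and let block $i$ have the largest norm $Y$. The derivative of $P$ along $y^i$ in this block is

$$\sum_k(y^i_k)^4-\|v^i\|^2+u_i^2/\gamma^2+\gamma\xi_iE_i.$$

Since $|\xi_iE_i|\le\overline WY^2$, we obtain $\frac13Y^4-\frac54Y^2\le\sqrt3\eta Y\le Y$. Thus $Y<3$.

Now let $i$ be any block. The derivative along $e$ is $\sum_k(y_k^i)^3+u_i/\gamma^2$, so $u_i=O(\gamma^2)$. The second derivative along $(1,-1,0)$ gives

$$3\big((y^i_1)^2+(y_2^i)^2\big)-2-\gamma/2\ge-2\eta,$$

so $\|v^i\|^2\ge1/2$ when $c$ is small. The derivative along $v^i$ is $\frac12\|v^i\|^4-\|v^i\|^2+O(\gamma\overline W)$. Therefore

$$\|v^i\|^2=2+O(\gamma\overline W). \tag{3.3}$$

Rotate $v^i$ by an angle $\alpha$ in the plane $e^\perp$, keeping $u_i$ and the other blocks fixed. Then $\xi_i$ becomes $\xi_i\cos\alpha+\chi_i\sin\alpha$, where $\xi_i^2+\chi_i^2=\|v^i\|^2/2$. Let $\psi(\alpha)$ be the value of $P$ along this curve. By (3.2) and $u_i=O(\gamma^2)$,

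$$\psi'(0)=\gamma E_i\chi_i+O(\gamma^2),\qquad \psi''(0)=-\gamma\big(E_i\xi_i+\tfrac12\chi_i^2\big)+O(\gamma^2).$$

The velocity and acceleration of the curve lie in block $i$ and have norm less than $3$. So $\psi'(0)=O(\eta)$ and $\psi''(0)\ge-O(\eta)$. It follows that

$$E_i\chi_i=O(\gamma),\qquad E_i\xi_i+\tfrac12\chi_i^2\le O(\gamma). \tag{3.4}$$

Multiplying the second relation by $|\chi_i|$ and using the first gives $|\chi_i|^3=O(\gamma)$. Together with (3.3), this yields

$$\xi_i=\sigma_i+O(\gamma\overline W+\gamma^{2/3})=\sigma_i+O(c^{2/3}\overline W^{-2}),\qquad \sigma=\sigma(y).$$

By (3.4),

$$\sigma_i(W\sigma)_i=E_i\xi_i+\tfrac12\xi_i^2+O(c^{2/3})\le\tfrac12+O(c^{2/3})<1$$

for small $c$. The left side is an integer, so (3.1) holds. □

Put $\mu=n+\sum_{i,j}|M_{ij}|$. We shall realize $P$, at a small scale, through either of the functions

$$G_\iota(y)=\sum_{i=1}^nU_\iota(y_i)+r^2\Psi_\iota(y),\qquad\iota=1,2,$$

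where

$$\begin{aligned}U_1(u)&=\tfrac35\big(u^2+(\ln\cosh u-1)^2\big),&\Psi_1(y)&=\tfrac12y^TMy,\\ U_2(u)&=\ell(u)-\tfrac14\ell(2u),&\Psi_2(y)&=\tfrac14\sum_{i,j}M_{ij}\big(\ell(y_i+y_j)-\ell(y_i-y_j)\big).\end{aligned}$$

**Lemma 3.2.** *There is an absolute rational constant $c_1\in(0,1/10]$ such that the following holds for $0<r\le r_0:=c_1\eta/\mu^3$ and $\iota=1,2$. If $y$ is an $r^4$-second order point of $G_\iota$ and $\|y\|_\infty\le2$, then $\sigma(y)$ is a locally maximal cut.*

*Proof.* We have

$$U_1'(u)=\tfrac65\big(u-\tanh u+\tanh u\,\ln\cosh u\big),\qquad U_2'(u)=\frac{\tanh^3u}{1+\tanh^2u}. \tag{3.5}$$

Both functions are odd and analytic, vanish only at $0$, and have leading term $u^3$. Hence there is an absolute $c_0>0$ such that, on $[-2,2]$,

$$|U_\iota'(u)|\ge c_0|u|^3,\qquad U_\iota'(u)=u^3+O(|u|^5),\qquad U_\iota''(u)=3u^2+O(u^4).$$

Moreover,

$$\partial_i\Psi_2(y)=\tfrac12\sum_jM_{ij}\big(\tanh(y_i+y_j)-\tanh(y_i-y_j)\big). \tag{3.6}$$

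Let $Y=\|y\|_\infty$. The function $\tanh$ is $1$-Lipschitz and satisfies $|\tanh u-u|\le|u|^3/3$ and $|\tanh'u-1|\le u^2$. So in both cases

$$\|\nabla\Psi_\iota(y)\|_\infty\le\mu Y,\qquad\nabla\Psi_\iota(y)=My+O(\mu Y^3),\qquad\nabla^2\Psi_\iota(y)=M+O(\mu Y^2).$$

At a coordinate of largest modulus we get $c_0Y^3\le r^2\mu Y+r^4$. Thus $Y=O(r\sqrt\mu)$, and

$$\nabla P(y/r)=r^{-3}\nabla G_\iota(y)+O(r^2\mu^{5/2}),\qquad \nabla^2P(y/r)=r^{-2}\nabla^2G_\iota(y)+O(r^2\mu^2).$$

Hence $y/r$ is an $O(r\mu^3)$-second order point of $P$. For small $c_1$, Lemma 3.1 applies. □

Our first construction uses the classical fact that a squared distance function degenerates at a focal point [9, §6]. The center of curvature of the curve $s=\ell(x)$ at its vertex is $(s,x)=(1+\ln2,0)$. The squared distance from this center to the point $(\ell(x),x)$ is $\frac53U_1(x)$, which has no quadratic term. An arbitrarily small quadratic perturbation then decides where the second order points lie. Since $f$ has no linear term, we produce the center from many weakly coupled auxiliary pairs, each of which the regularization holds at $s\approx\ln2$.

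**Theorem 3.3.** *Fix $\nu\in(0,1/2)$. From $W$ one can compute in polynomial time a rational matrix $Q$ with $I\preceq Q\preceq(1+m^{-\nu})I$ and $f(a,b)=f(b,a)$, and a rational $\rho_0\in(0,1)$, with the following property. For every $t\in(0,1]$ and every $\varepsilon\le\rho_0t$, each approximate second order stationary point $(a,b)$ of $NLP(t)$ with tolerance $\varepsilon$ gives a locally maximal cut $\sigma(a-b)$. In particular, the subproblem restricted to $\|Q\|\le1+m^{-\nu}$ is PLS-hard.*

*Proof.* Set

$$q=(20n)^{\lceil1/(1-2\nu)\rceil},\qquad k=9nq^2,\qquad m=n+k,\qquad r=r_0/q,\qquad\rho_0=c_2r^4,$$

where $c_2>0$ is a small absolute rational constant. Compute a rational $\beta\in[2.4,2.5]$ with $|\beta-1-1/\ln2|\le\rho_0$. Write $y=(x_1,\dots,x_n)$ and $\bar s=\frac1k\sum_{j>n}s_j$. Define $A$ and $B$ by

$$x^TAx=\|x\|^2+\tfrac56r^2y^TMy,\qquad s^TBs=\sum_{i\le n}(s_i-\beta\bar s)^2+\sum_{j>n}s_j^2. \tag{3.7}$$

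We first bound the spectrum. The map $s\mapsto\beta\bar se\in\mathbb R^n$ has norm $\beta\sqrt{n/k}\le1/q$, and $r^2\mu\le1/q$. So the eigenvalues of $A$ and $B$ lie in $[(1-1/q)^2,(1+1/q)^2]$. Let $\widehat Q=(1-1/q)^{-2}\operatorname{diag}(B,A)$. Then $Q\succeq I$ and

$$\|Q\|\le\Big(\frac{q+1}{q-1}\Big)^2\le1+\frac5q\le1+m^{-\nu}.$$

The last inequality holds because $5m^\nu\le5\sqrt{10n}\,q^{2\nu}\le20n\,q^{2\nu}\le q$. The dimension and the bit lengths of all data are polynomial in the size of $W$.

Consider an approximate second order stationary point with $t\le1$ and $\varepsilon\le\rho_0t$. After multiplying $\lambda$ by $(1-1/q)^2$, we have (2.7) for the matrices (3.7) with $R=\rho_0$. The absolute row sums of $B$ are at most $4$. So $\lambda^*=B\ell(x)$ satisfies $\|\lambda-\lambda^*\|_\infty\le5\rho_0$, and

$$\|Ax+T\lambda^*\|_\infty\le6\rho_0,\qquad A+TBT+\operatorname{diag}(\lambda^*)(I-T^2)\succeq-7\rho_0I. \tag{3.8}$$

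With $\bar\ell=\frac1k\sum_{j>n}\ell(x_j)\ge\ln2$, the entries of $\lambda^*$ are

$$\lambda_i^*=\ell(x_i)-\beta\bar\ell\quad(i\le n),\qquad\lambda_j^*=\ell(x_j)-\frac\beta k\sum_{i\le n}\lambda_i^*\quad(j>n).$$

We claim that $\lambda_i^*\le0$ for all $i\le n$. Otherwise $\lambda_i^*>0$ at an index $i\le n$ where $|x_i|=\|y\|_\infty$. Then $|x_i|+\ln2\ge\ell(x_i)>2.4\ln2$, so $|x_i|>0.9$. The term $T_i\lambda_i^*$ has the sign of $x_i$. Hence

$$|(Ax+T\lambda^*)_i|\ge(1-r^2\mu)|x_i|>0.8,$$

which contradicts (3.8).

By the claim, $\lambda_j^*>0$ for $j>n$. Therefore $|x_j|\le|x_j+T_j\lambda_j^*|\le6\rho_0$ for these indices. It follows that $\beta\bar\ell=1+\ln2+O(\rho_0)$, and

$$\lambda_i^*=\ln\cosh y_i-1+O(\rho_0),\qquad|y_i|\le\ell(y_i)\le\beta\bar\ell\le2\qquad(i\le n).$$

Thus the first $n$ entries of the vector in (3.8) equal $\frac56\nabla G_1(y)+O(\rho_0)$. The leading $n\times n$ block of $B$ is $I$, so the leading block of the matrix in (3.8) equals $\frac56\nabla^2G_1(y)+O(\rho_0)$. For small $c_2$, the point $y$ is an $r^4$-second order point of $G_1$. Lemma 3.2 completes the proof. □

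**Remark 3.1.** The multipliers of (1.1) at the origin vanish, but for a prescribed $t$ this is not essential. Let $0<\varepsilon\le\rho_0t/2$ and replace $f$ by $f+\varepsilon e^Tz$. The origin is still the only weakly stationary point, and all its multipliers are now positive. An approximate second order stationary point for the new objective with tolerance $\varepsilon$ is one for $f$ with tolerance $2\varepsilon$. So the hardness persists under upper level strict complementarity.

The construction above is sensitive to errors in the constraints, which shift the curves relative to the focal points. The next construction tolerates errors of constant size in the scaled variables, at the price of a large $\|Q\|$.

**Lemma 3.4.** *Fix an integer $k\ge1$ and numbers $R\ge1$ and $s_*>0$. From $W$ one can compute in polynomial time rational matrices $A,B\succeq I$ with the following property. If $(s,x,\lambda)$ satisfies (2.7) and the mean $\bar s$ of the last $k$ entries of $s$ is at least $s_*$, then $\sigma(x)$ is a locally maximal cut.*

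*Proof.* In this proof, constants may depend on $k$, $R$ and $s_*$. Take $r=r_0$ and write

$$G_2(y)=\sum_{j=1}^{n_1}\omega_j\,\ell\big((Dy)_j\big),\qquad n_1=2n+2n^2.$$

The rows of $D$ are the vectors $e_i^T$, $2e_i^T$ and $(e_i\pm e_j)^T$. Their coefficients are $1$, $-1/4$ and $\pm r^2M_{ij}/4$, respectively, and have modulus at most $1$. We order the rows so that the first $n$ form the identity matrix.

Let $m=n_1+k$, $y=(x_1,\dots,x_n)$ and $x'=(x_1,\dots,x_{n_1})$. Let $\Lambda=Cm^2/r^4$ with a large integer constant $C$, and define

$$x^TAx=\|x\|^2+\Lambda^4\|x'-Dy\|^2,\qquad s^TBs=\|s\|^2+\sum_{j\le n_1}(s_j+\Lambda\omega_j\bar s)^2. \tag{3.9}$$

We begin with a rough bound. Since $0\le\ell(u)-u\tanh u\le\ln2$, the vector $\hat s=s-Tx$ satisfies $\|\hat s\|_\infty\le R+1$. By (2.7), $\|Ax+TBs\|_\infty\le2R$. Taking the inner product with $x$ gives

$$x^TAx+s^TBs\le\hat s^TBs+2R\sqrt m\|x\|\le\tfrac12\hat s^TB\hat s+\tfrac12s^TBs+2R^2m+\tfrac12x^TAx.$$

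Hence $x^TAx+s^TBs=O(m\Lambda^2)$. Put $\tilde x=Dy$ and $\widetilde T_j=\tanh\tilde x_j$. For $j\le n_1$ we have $(Bs)_j=s_j+(s_j+\Lambda\omega_j\bar s)$. So (3.9) and (2.7) give

$$x_j-\tilde x_j=O(\sqrt m/\Lambda),\qquad\lambda_j=O(\sqrt m\Lambda),\qquad\lambda_j=\Lambda\bar s\,\omega_j+2\ell(\tilde x_j)+O(1). \tag{3.10}$$

In particular, replacing $T_j$ by $\widetilde T_j$ changes $T_j\lambda_j$ and $(1-T_j^2)\lambda_j$ by $O(m)$.

We now test (2.7) with the vectors $h=(Dv,0)$, $v\in\mathbb R^n$. They lie in the kernel of the penalty term in (3.9), so $Ah=h$. Taking $v=e_1,\dots,e_n$ in $h^T(Ax+T\lambda)$ and using (3.10), we obtain

$$\Lambda\bar s\,\nabla G_2(y)+D^Tw=O(m^2),\qquad w_j=\tilde x_j+2\ell(\tilde x_j)\widetilde T_j. \tag{3.11}$$

Here $y^TD^Tw=\tilde x^Tw\ge0$. Since $\bar s\ge s_*$, it follows for large $C$ that $y^T\nabla G_2(y)\le r^4\|y\|_1$. Let $Y=\|y\|_\infty$. By (3.6), $\|\nabla\Psi_2(y)\|_\infty\le\mu$. Therefore

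$$YU_2'(Y)\le\sum_iy_iU_2'(y_i)\le(r^2\mu+r^4)\,nY\le0.02\,Y.$$

By (3.5), $U_2'$ is increasing and $U_2'(2)>0.4$. So $Y\le2$. Consequently $w=O(1)$, and (3.11) gives $\nabla G_2(y)=O(m^2/\Lambda)$.

For $h=(Dv,0)$ we also have $\|h\|^2\le4m\|v\|^2$ and $h^TTBTh=2\|Th\|^2$. Using (3.10) and $\ell(\tilde x_j)=O(1)$, we get

$$-2R\|h\|^2\le h^THh=\Lambda\bar s\,v^T\nabla^2G_2(y)v+O(m)\|h\|^2.$$

Thus $\nabla^2G_2(y)\succeq-O(m^2/\Lambda)I$. For large $C$, the point $y$ is an $r^4$-second order point of $G_2$, and Lemma 3.2 applies. □

**Theorem 3.5.** *Fix a rational $\rho\in(0,\ln2)$. From $W$ one can compute in polynomial time a rational matrix $Q\succeq I$ with $f(a,b)=f(b,a)$ and the following property. For every $t\in(0,1]$ and every $\varepsilon\le\rho t$, each approximate second order stationary point $(a,b)$ of $NLP(t)$ with tolerance $\varepsilon$ gives a locally maximal cut $\sigma(a-b)$. In particular, the subproblem restricted to $\varepsilon=\rho t$ is PLS-hard.*

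*Proof.* Apply Lemma 3.4 with $k=1$, $R=1$ and $s_*=\ln2-\rho$, and let $\widehat Q=\operatorname{diag}(B,A)$. System (2.7) holds, and (2.4) gives $\bar s=s_m\ge\ell(x_m)-\rho\ge s_*$. □

## 4 Upper Bounds

We now show that the restrictions in Theorems 3.3 and 3.5 are sharp. We apply standard gradient and negative curvature steps to $F$. One point needs care: the curvature tolerance in (2.5) is $\varepsilon$, which may be far smaller than $\varepsilon/t$. We remove the curvature error by shrinking the multipliers.

**Theorem 4.1.** *The subproblem belongs to PLS. Moreover:*

*(1) If $\varepsilon\ge t\ln2$, then $(z,\delta)=(0,0)$ is a solution.*

*(2) If $\|Q\|\le1+1/(3\sqrt m)$, then it can be solved in polynomial time.*

*(3) In general, it can be solved in time polynomial in the input length, $\|Q\|$ and $t/\varepsilon$.*

*Proof.* For (1), note that $\phi_i(0;t)=-t\ln2$, $\nabla_zL(0,0)=0$ and $\nabla^2_zL(0,0)=Q$.

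For the other claims we may decrease $\varepsilon$ so that $\rho:=\varepsilon/t\le1$. Let $K=\operatorname{tr}Q$, so that $\|Q\|\le K\le2m\|Q\|$. Let $\omega=\rho/(10Km)$.

We first show that it suffices to find a rational $\omega$-second order point $x$ of $F$ at which $\|g^s\|_\infty\le2Km$. Set $s=\ell(x)$ and $\lambda=g^s/(1+\omega)$. By (2.6) and $J^T\widehat QJ\succeq I$,

$$(1+\omega)H=\nabla^2F(x)+\omega J^T\widehat QJ\succeq0.$$

The second residual in (2.4) is at most $\omega(1+2\|g^s\|_\infty)\le\rho/2$. Round the entries of $s$ and $\lambda$ to rationals with error at most $\varepsilon/(10Km)$. This adds at most $0.4\,\varepsilon\le\rho/2$ to each residual in (2.4), and it changes $H$ by at most $\varepsilon$. By Lemma 2.3, we obtain a solution.

To prove (2), consider the box $[-1,1]^m$. There $\|(\ell(x),x)\|\le1.6\sqrt m$. Since $\|\widehat Q-I\|\le1/(3\sqrt m)$,

$$\|g^s-\ell(x)\|_\infty\le0.6,\qquad\|g^x-x\|_\infty\le0.6.$$

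Hence $0<g_i^s<2$, and (2.6) gives $I\preceq\nabla^2F\preceq5I$ on the box. If $x_i=\pm1$, then $\pm\partial_iF(x)\ge0.4$. So the minimizer of $F$ over the box is interior and has zero gradient. The projected gradient map with step $1/5$ is a contraction with factor $4/5$. It reaches an $\omega$-second order point in $O(\log(m/\omega))$ steps, even if every step is computed with error $\omega/100$.

To prove (3), note that $F(x)\ge\frac12\|x\|^2$ and $F(0)\le Km/4$. The first three derivatives of $\ell$ are bounded by $1$. Hence the first three derivatives of $F$ are bounded in norm by $\Gamma=C(Km)^2$ within distance $1$ of the set $\{F\le Km\}$, where $C\ge1$ is an absolute constant. On this set we also have $\|g^s\|^2\le2KF\le2K^2m$.

At a point of this set, evaluate $\nabla F$ and $\nabla^2F$ with error at most $\omega/8$. In polynomial time we either certify that $x$ is an $\omega$-second order point, or find a unit vector $d$ with

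$$\nabla F(x)^Td\le-\omega/2\qquad\text{or}\qquad d^T\nabla^2F(x)d\le-\omega/2.$$

In either case Taylor's formula shows that one of the points $x\pm\frac{\omega}{2\Gamma}d$ reduces $F$ by at least $\Delta=\omega^3/(24\Gamma^2)$.

Let $\widetilde F$ be a fixed polynomial time approximation of $F$ with error at most $\Delta/8$. Round the two trial points to the grid of mesh $\Delta/(8\Gamma m)$ and select the one with the smaller value of $\widetilde F$. This step reduces $F$ by at least $\Delta/2$ and $\widetilde F$ by at least $\Delta/4$. Starting from $x=0$, the process stops after at most $Km/\Delta$ steps. This proves (3).

The same step defines a local search problem. Its feasible solutions are the grid points with $\widetilde F\le Km/2$, which have polynomial bit length and include $0$. Its cost is $\widetilde F$. The only neighbor of a point is the result of the step, and a certified point has no neighbor. Every local optimum is certified, and so yields a solution. Hence the subproblem belongs to PLS. □

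By Theorem 4.1, the restricted subproblems in Theorems 3.3 and 3.5 are PLS-complete. This establishes the table in section 1.

## 5 Consequences for the Regularization Method

The convergence theorem [13, Theorem 3.1] needs no relation between $\varepsilon_k$ and $t_k$. The cost of the iterates does depend on this relation.

**Corollary 5.1.** *Fix $\kappa>1$, $p>0$ and rationals $\zeta,\rho\in(0,1)$. Let $t_k=\zeta^k$ and $\varepsilon_k=\rho t_k^p$. Given a rational $Q$ with $I\preceq Q\preceq\kappa I$ and an index $k$ in unary, consider the task of computing an approximate second order stationary point of $NLP(t_k)$ with tolerance $\varepsilon_k$. This task is solvable in polynomial time if $p\le1$, and is PLS-hard if $p>1$.*

*Proof.* If $p\le1$, apply Theorem 4.1(3) with the tolerance $\rho t_k\le\varepsilon_k$. If $p>1$, apply Theorem 3.3 with $\nu=1/4$, after adding isolated vertices so that $1+m^{-1/4}\le\kappa$. We have $\varepsilon_k\le\rho_0t_k$ as soon as $k\ge\ln\rho_0/((p-1)\ln\zeta)$. This bound is polynomial in the size of $W$. □

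We turn to the stabilized SQP method [13, Algorithm 1]. Its parameters include the initial values $t_1$ and $\varepsilon_1$, the initial tolerance $\tau_0$ for M-iterates, and the factor $\theta$ in the curvature estimate. An outer iteration ends when one of the tests [13, (4.27)] and [13, (4.30)] holds. We read the norms in these tests as Euclidean.

**Corollary 5.2.** *Fix any positive $t_1,\varepsilon_1,\tau_0,\theta$. From $W$ one can compute in polynomial time an instance of (1.1) with the following property. Every iterate $(a,b)$ that ends the first outer iteration of [13, Algorithm 1], by either test, gives a locally maximal cut $\sigma(a-b)$.*

*Proof.* Problem (1.1) needs no slack variables. Let $\delta$ be the multiplier iterate and $\xi$ the curvature estimate of the algorithm. By its Step 1, condition (2.3) holds with tolerance $\xi/\theta$. The columns of $\nabla\Phi$ are orthogonal and have norms in $[1/\sqrt2,1]$.

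The test [13, (4.27)] bounds each of $\|\Phi\|$, $\|\nabla_zL\|$ and $\xi$ by $\varepsilon_1$.

The test [13, (4.30)] requires $\|\nabla\Phi\,\Phi\|\le\varepsilon_1$, so $\|\Phi\|\le\sqrt2\varepsilon_1$. It also requires an M-iterate. By [13, (4.9) and (4.28)], there is then a vector $\pi$ with

$$\|\nabla f-\nabla\Phi\,(2\pi-\delta)\|\le\tau_0,\qquad\|\pi-\delta\|\le\tau_0,\qquad\xi\le\tau_0.$$

Hence $\|\nabla_zL\|\le3\tau_0$.

In both cases, Lemma 2.3 gives (2.7) for every instance with $\widehat Q=\operatorname{diag}(B,A)$. The constant $R\ge1$ depends only on the four parameters. Moreover, $\|s-\ell(x)\|\le\sqrt2\varepsilon_1/t_1$. Fix an integer $k\ge8(\varepsilon_1/t_1)^2$. By the Cauchy–Schwarz inequality, the mean of the last $k$ entries of $s$ is at least $s_*=\ln2-1/2>0$. Lemma 3.4 now provides the instance. □

Thus no implementation that respects these tests completes even one outer iteration in polynomial time on all instances of (1.1), unless every problem in PLS is solvable in polynomial time.

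## 6 Conclusion

The second order condition gives M-stationary limits in the inexact log-exponential method, but it can make the regularized problems PLS-complete. This happens for MPCCs whose solution is the origin and whose regularizations have explicit KKT points. For the class (1.1), the thresholds are the exponent $1/2$ in $\|Q\|\le1+m^{-\nu}$ and the ratio $\varepsilon/t=\ln2$.

These are worst case results, and they do not affect the convergence theorem [13, Theorem 3.1]. The hard families need either $\|Q\|$ or $t/\varepsilon$ to be superpolynomial, as Theorem 4.1 shows they must unless PLS is tractable. We have not determined the corresponding thresholds for other smoothing functions or for inequality relaxations.

## References

[1] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, in: *Proc. STOC*, 2024; arXiv:2311.13738.

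[2] A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, arXiv:2310.09157, 2023.

[3] D.S. Johnson, C.H. Papadimitriou and M. Yannakakis, How easy is local search?, *J. Comput. System Sci.* 37 (1988) 79–100.

[4] C. Kanzow and A. Schwartz, The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited, *Math. Oper. Res.* 40 (2015) 253–275.

[5] A. Kontogiannis, I. Panageas and V. Pollatos, The computational complexity of avoiding strict saddle points in constrained optimization, arXiv:2604.02285, 2026.

[6] A. Kontogiannis, V. Pollatos, S. Kanellopoulos, P. Mertikopoulos, A. Pagourtzis and I. Panageas, The computational complexity of finding second-order stationary points, in: *Proc. ICML*, 2024.

[7] S. Lämmel and V. Shikhman, On stability of the Scholtes regularization for mathematical programs with complementarity constraints, arXiv:2501.07383, 2025.

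[8] Y. Li, T. Tan and X. Li, A log-exponential smoothing method for mathematical programs with complementarity constraints, *Appl. Math. Comput.* 218 (2012) 5900–5909.

[9] J. Milnor, *Morse Theory*, Princeton University Press, Princeton, 1963.

[10] A.A. Schäffer and M. Yannakakis, Simple local search problems that are hard to solve, *SIAM J. Comput.* 20 (1991) 56–87.

[11] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity, *Math. Oper. Res.* 25 (2000) 1–22.

[12] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM J. Optim.* 11 (2001) 918–936.

[13] N. Xu, L.-P. Pang, J. Lv and M. Xue, A second order inexact log-exponential regularization method for mathematical programs with complementarity constraints, *Pacific J. Optim.* 18 (2022) 841–865.

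[14] H. Yin and J. Zhang, Global convergence of a smooth approximation method for mathematical programs with complementarity constraints, *Math. Methods Oper. Res.* 64 (2006) 255–269.
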